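\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Db}{\overline{\mathbb{D}}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\title{\textbf{Necklaces Classify the Local Minima of\\ Linear Recurrent Neural Networks on the Copy Task}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear recurrent network with $S$ states can recover at most a fraction $S/(K+1)$ of the variance of a white-noise input seen $K$ steps earlier, and hand-designed filters come within a constant factor of this limit. Training, however, minimizes a non-convex loss and may stop at any local minimum. We determine all of these local minima, for complex weights and every $S\le K$. Up to a shift in frequency, they are in bijection with the binary necklaces that have $K+1$ beads, $S$ of them marked. Each is given by a conformal map onto a domain that solves an obstacle problem. There can be exponentially many, yet every one of them recovers more than $S/(e(K+1))$ of the variance, and the constant $e$ is optimal. The global minimum is unique up to the same symmetry and corresponds to $S$ consecutive beads.
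\end{abstract}

\section{Introduction}

Linear recurrences are the memory of state-space models such as S4D \citep{gu2022} and the linear recurrent unit \citep{orvieto2023}. \citet{fob2025} measured this memory on the shift-$K$ task, in which a network with $S$ states must output the input it received $K$ steps before. Call \emph{recall} the fraction of the variance of that input which the network recovers. For white noise they proved that the recall is at most $S/(K+1)$, and they designed a filter whose recall is of order $S/K$. They read the two bounds as an uncertainty principle: a small network can look far back, but only with a time resolution of order $K/S$.

These results describe what a network can represent. They leave open what it finds when it is trained. The loss is not convex in the recurrent weights, and the experiments of \citet{fob2025} show that the outcome of training depends on the initial eigenvalues. The usual guarantees against bad local minima need a model large enough to fit the target, whereas the uncertainty principle concerns models that are far too small. In that regime it was not known how many local minima there are, how bad they can be, or which filter is the best one.

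We answer these three questions for every $S\le K$. The answers come from a change of variables, which sends the eigenvalues of any local minimum to $(K+1)$-th roots of unity. The set of occupied roots determines the local minimum, and every set occurs.

\paragraph{Contributions.} For white-noise inputs and complex weights, we prove the following.
\begin{enumerate}
\item Up to a shift in frequency, the local minima are in bijection with the necklaces of $K+1$ beads of which $S$ are marked (Theorem~\ref{thm:class}). For $S=128$ and $K=1300$, sizes used in the experiments of \citet{fob2025}, there are more than $10^{170}$ of them.
\item The recall is a supermodular function of the set of marked beads. Consequently every local minimum has recall greater than $S/(e(K+1))$, and evenly spaced beads show that $e$ cannot be improved (Theorem~\ref{thm:e}).
\item The global minimum is unique up to a shift in frequency, and its beads are consecutive (Theorem~\ref{thm:global}). Equivalently, the best $H^2$ rational approximant of a monomial is unique up to rotation, in every degree.
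\end{enumerate}
Informally:
\begin{center}
\textit{Every local minimum attains the uncertainty principle up to a constant.\\ Stopping at the wrong one costs at most a factor $e$, and can cost almost that much.}
\end{center}

\section{Notation and Main Results}

Throughout, $1\le S\le K$ and $N=K+1$. We write $\D$ for the open unit disk, $\T$ for the unit circle and $\U$ for the set of $N$-th roots of unity. The norm $\|\cdot\|$ is that of $L^2(\T)$ with normalized measure, $P[f]$ is the harmonic extension of $f|_\T$ to $\D$, and $f^*(z)=\overline{f(1/\bar z)}$. The symbol $\partial$ applied to a function is the Wirtinger derivative. ``Holomorphic on $\Db$'' means holomorphic in a neighborhood of $\Db$.

\paragraph{Time domain.} A network is a triple $(A,b,v)\in\C^{S\times S}\times\C^S\times\C^S$, where $A$ has spectral radius less than one. It computes $x_n=Ax_{n-1}+bu_n$ and $y_n=v^\top x_n$, so its filter is $c_k=v^\top A^kb$. For unit white noise $(u_n)$, the loss and the recall are
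\[
\cL=\mathbb{E}\,|y_n-u_{n-K}|^2=\sum_{k\ge0}|c_k-1_{k=K}|^2,\qquad F=1-\cL .
\]
A \emph{local minimum} is a local minimum of $\cL$ as a function of $(A,b,v)$, strict or not. Our results hold equally for the diagonal parametrization $c_k=\sum_s b_sa_s^k$ with pairwise distinct $a_s\in\D$. We identify networks that have the same filter.

\paragraph{Frequency domain.} We describe a filter by the \emph{ratio} of its transfer function to that of the target,
\[
R(z)=\sum_{k\ge0}c_kz^{K-k}=z^N\,\frac{p(z)}{q(z)},\qquad \cL=\|1-R\|^2 .
\]
Here $q$ is monic of degree $S$ with all its zeros in $\D$, and $\deg p<S$. Let $\cR_S$ be the set of all such functions, with the topology of $L^2(\T)$. Each of them is the ratio of some network. We call $R$ \emph{irreducible} if $p$ and $q$ are coprime. The loss is invariant under the \emph{modulations} $R(z)\mapsto R(e^{i\theta}z)$, which shift all frequencies by the same amount.

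\paragraph{The obstacle problem.} Let
\[
Q(\zeta)=\frac{1}{|1-\zeta^N|^2}.
\]
This function is subharmonic on $\C\setminus\U$ and equals $+\infty$ on $\U$. For $J\subset\U$, define on $(\C\setminus\U)\cup J$
\[
Q_J=\sup\big\{f:\ f\le Q,\ f\text{ subharmonic on }(\C\setminus\U)\cup J\big\},\qquad \Omega_J=\{Q_J<Q\},
\]
and put $F(J)=1-Q_J(0)$. Thus $Q_J$ is obtained by flattening the peaks of $Q$ at the roots in $J$. We have $Q_\emptyset=Q$ and $Q_\U=0$, and
\begin{equation}\label{eq:mono}
J\subset J'\quad\Longrightarrow\quad Q_{J'}\le Q_J\ \text{ and }\ \Omega_J\subset\Omega_{J'}.
\end{equation}
A \emph{necklace} is a subset of $\U$ up to multiplication by an element of $\U$.

\begin{theorem}[Classification]\label{thm:class}
For every $J\subset\U$ with $|J|=S$, the set $\Omega_J$ is a bounded domain with analytic boundary, star-shaped about $0$. It contains $J$, and its closure contains no other point of $\U$. The local minima of $\cL$ are exactly the networks with ratio
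\begin{equation}\label{eq:RG}
R=\frac{G^N}{G^N-1},
\end{equation}
where $G$ maps $\D$ conformally onto one of these domains $\Omega_J$ and $G(0)=0$. Such a network has eigenvalues $G^{-1}(j)$, $j\in J$, and recall $F(J)$. Two local minima differ by a modulation if and only if they have the same necklace. Up to modulation, the number of local minima is therefore
\[
\frac1N\sum_{d\,\mid\,\gcd(N,S)}\varphi(d)\binom{N/d}{S/d},
\]
where $\varphi$ is Euler's function.
\end{theorem}

\begin{theorem}[Every local minimum is within a factor $e$]\label{thm:e}
For all $I,J\subset\U$, we have $F(I\cup J)+F(I\cap J)\ge F(I)+F(J)$. Every local minimum satisfies
\[
\frac1e\cdot\frac{S}{K+1}\ <\ S\,\frac{K^K}{(K+1)^{K+1}}\ \le\ F\ \le\ \frac{S}{K+1}.
\]
If $N=nS$ with $n$ an integer, the evenly spaced necklace has recall $(1-\frac1n)^{n-1}\frac{S}{K+1}$. Hence $1/e$ cannot be replaced by a larger constant.
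\end{theorem}

The upper bound on $F$ is due to \citet{fob2025}.

\begin{theorem}[The global minimum]\label{thm:global}
Among sets of size $S$, the recall $F(J)$ is maximal exactly when $J$ consists of consecutive roots of unity. The optimal filter is thus unique up to modulation, and one of its modulations is real.
\end{theorem}

\paragraph{Overview.} Section~\ref{sec:forward} shows that a local minimum defines a conformal map whose image solves the obstacle problem. Section~\ref{sec:back} proves the converse. Section~\ref{sec:compare} compares necklaces by the maximum principle and draws consequences for initialization. The longer proofs are in the appendices.

\section{Related Works}

\textbf{Memory of linear recurrences.} \citet{jaeger2002} showed that the recall of a linear network, summed over all lags with a separate readout for each, is at most $S$. The closest work is \citet{fob2025}, from which we take the task and the bound $F\le S/(K+1)$. Their filter has eigenvalues $e^{-\alpha/K}e^{i\pi s/K}$ and recall asymptotic to $(1-e^{-4\alpha})S/(2K)$ when $1\ll S\ll K$. \citet{bbccz2026} prove explicit lower bounds on the error of $H^2$ rational approximation to monomials and to other Blaschke products, and compare them with numerically computed approximants. These results bound the optimal value. They do not describe the minimizers.

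\medskip\noindent\textbf{Landscapes of rational approximation.} When the model can represent the target, there are positive results on local minima and on gradient descent \citep{soderstrom1982,hardt2018}. For smaller models, the critical point is known to be unique for certain Markov functions and Cauchy integrals, under restrictions on the support or for all large degrees; see \citet{by2009} and the references there. \citet{lagauw2026} count the complex solutions of the critical equations for a generic rational target. That count does not single out the local minima or bound their loss. We know of no earlier classification of the local minima for the delay, and of no earlier lower bound of order $S/K$ on their recall.

\medskip\noindent\textbf{Tools.} The stationarity condition \eqref{eq:walsh} below is classical \citep{walsh1960,meier1967}. The deformation in Appendix~\ref{app:branch} is an interior variation in the sense of \citet{schiffer1954}. The link between obstacle problems and quadrature domains is well developed \citep{sakai1982,hedenmalm2013}, and the reflection argument that makes our conformal maps algebraic follows \citet{aharonov1976}. Comparing analytic disks with subharmonic minorants is the elementary half of the theory of \citet{poletsky1991}. Theorem~\ref{thm:global} uses polarization \citep{brock2000}. What is new is the reduction of the delay problem to an obstacle problem, together with the inequalities that make the reduction exact.

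\section{From Local Minima to Necklaces}\label{sec:forward}

\subsection{Stationary Points}

We first remove the parametrization. The proof is in Appendix~\ref{app:param}.

\begin{lemma}\label{lem:param}
A network is a local minimum if and only if its ratio is irreducible and is a local minimum of $\|1-R\|^2$ on $\cR_S$. The same holds for diagonal networks with distinct eigenvalues. Near an irreducible ratio, $p$ and $q$ depend continuously on $R\in\cR_S$.
\end{lemma}

Let $R$ be irreducible and put $X=1-R$. Since $S<N$, we have $R(0)=0$, and $R$ is not constant. Varying $p$ and $q$ moves $R$ in all the directions $z^Nh/q^2$ with $\deg h<2S$. At a local minimum these are orthogonal to $X$, that is, $\oint_\T z^KX^*h\,q^{-2}\,dz=0$. The function $z^KX^*=z^K-\sum_k\bar c_kz^k$ is holomorphic on $\Db$, so this means that
\begin{equation}\label{eq:walsh}
z^KX^*/q^2\ \text{ is holomorphic on }\Db .
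\end{equation}
We call $R$ \emph{stationary} if it is irreducible and satisfies \eqref{eq:walsh}. Put $H=P[|X|^2]$, so that $H(0)=\cL$.

\begin{lemma}\label{lem:stat}
Let $R$ be stationary.
\begin{enumerate}
\item[(i)] $X^*R$ and $X^*X'$ are holomorphic on $\Db$, and $X^*R$ vanishes at $0$.
\item[(ii)] $H=2\Re V$ for a primitive $V$ of $X^*X'$. Moreover,
\begin{equation}\label{eq:poisson}
P[\bar X]=H+X^*R,\qquad P[|R|^2]=1-H-2\Re(X^*R).
\end{equation}
In particular $c_K=\|R\|^2=F>0$.
\item[(iii)] On $\T$, the function $R$ omits the values $0$ and $1$, and $\displaystyle\Re\frac{zR'}{R(1-R)}>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $X^*R=(z^KX^*)\,zp/q$ and $X^*X'=-(z^KX^*)\big(Np/q+z(p/q)'\big)$. Now use \eqref{eq:walsh}.

(ii) Along $\T$ we have $X^*=\bar X$, hence $d|X|^2=2\Re(X^*X'\,dz)$. This gives $V$. In each identity of \eqref{eq:poisson} both sides are harmonic, and they agree on $\T$ because $X+R=1$. The last claim is \eqref{eq:poisson} at $z=0$.

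(iii) Fix $z_0\in\T$ and put $x=X(z_0)$ and $y=z_0X'(z_0)$. The function
\[
h=P[|X-x|^2]=H-2\Re\big(xP[\bar X]\big)+|x|^2
\]
is positive and harmonic in $\D$ and vanishes at $z_0$. By Hopf's lemma, its outward radial derivative at $z_0$ is negative. The radial derivatives of $X$, $X^*$ and $H$ at $z_0$ are $y$, $-\bar y$ and $x\bar y+\bar xy$. By \eqref{eq:poisson}, that of $P[\bar X]$ is $(2x-1)\bar y$. Therefore
\[
0>\partial_rh(z_0)=4\Re\big(x(1-x)\bar y\big).
\]
This is the claim, since $x(1-x)=R(1-R)$ and $y=-zR'$ at $z_0$.
\end{proof}

\subsection{Local Minima Have No Branch Points}

Call $R$ \emph{unbranched} if it vanishes to order exactly $N$ at $0$ and is locally injective on $\D\setminus\{0\}$, as a map to the Riemann sphere. An unbranched irreducible ratio has exactly $S$ poles in $\D$, all simple and nonzero.

\begin{proposition}\label{prop:branch}
The ratio of a local minimum is unbranched.
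\end{proposition}

\begin{proof}[Sketch (full proof in Appendix~\ref{app:branch})]
Near a branch point, $R$ looks like $t^d$ in a local coordinate. We replace $t^d$ by $t^{d-1}(t-\eps)$ and map the modified surface back to the disk. This does not increase the number of states. The loss changes by at most $\Re(C\eps^m)+o(|\eps|^m)$ for some $C\ne0$ and $m\ge1$, so a suitable argument of $\eps$ lowers it. The argument does not require a nondegenerate Hessian.
\end{proof}

\begin{lemma}\label{lem:G}
Let $R$ be stationary and unbranched. Then \eqref{eq:RG} holds for a function $G$ that is holomorphic and injective near $\Db$, with $G(0)=0$. It is unique up to a factor in $\U$. The domain $G(\D)$ is star-shaped about $0$, contains exactly $S$ points of $\U$, and has none on its boundary.
\end{lemma}

\begin{proof}
The function $\Pi=zR'/(R(1-R))$ is meromorphic on $\Db$, and $\Pi(0)=N$. It is finite and nonzero at the poles of $R$, which are simple. Since $R$ is unbranched, $\Pi$ has no zero in $\D$. By Lemma~\ref{lem:stat}(iii) its winding number on $\T$ is zero, so it has no pole either. Hence $R$ omits $0$ and $1$ on $\Db\setminus\{0\}$, and $\Re\Pi>0$ on $\Db$.

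It follows that $R/(R-1)$ is $z^N$ times a zero-free holomorphic function on $\Db$. So it equals $G^N$, with $G(0)=0$ and $G'(0)\ne0$. Differentiating gives $NzG'/G=\Pi$. By the classical criterion for starlike functions \citep[Chapter~2]{duren1983}, $G$ is injective on a slightly larger disk and $G(\D)$ is star-shaped. Finally, $G^N=1$ exactly at the poles of $R$.
\end{proof}

\subsection{The Image Solves the Obstacle Problem}

Equation \eqref{eq:RG} says that $X=1/(1-G^N)$, so $|X|^2=Q\circ G$. The next inequality turns local optimality into a global property.

\begin{lemma}\label{lem:gap}
If $R$ is stationary and unbranched, then $H<|X|^2$ in $\D$.
\end{lemma}

\begin{proof}
Let $g=|X|^2-H$. This function vanishes on $\T$ and tends to $+\infty$ at the poles of $R$, and $g(0)=F>0$. If the lemma fails, $g$ attains a minimum $g(z)\le0$ at a point $z\in\D\setminus\{0\}$ that is not a pole. We have
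\begin{equation}\label{eq:dg}
\partial g=(\bar X-X^*)X'
\end{equation}
and $X'(z)\neq0$, so $X^*(z)=\overline{X(z)}$. Comparing \eqref{eq:poisson} with the identity $|R|^2=1-|X|^2-2\Re(\bar XR)$ then gives
\begin{equation}\label{eq:gz}
g(z)=P[|R|^2](z)-|R(z)|^2 .
\end{equation}

Let $B$ be the Blaschke product whose zeros are those of $q$. By Lemma~\ref{lem:G}, $BX$ has neither zeros nor poles on $\Db$. By \eqref{eq:walsh}, the function $z^KX^*/(B^3X)$ is therefore holomorphic on $\Db$. It has modulus one on $\T$, hence modulus at most one inside. At our point $|X^*|=|X|$, so $|z|^N<|z|^K\le|B(z)|^3\le|B(z)|$.

Now $\phi=BR/z^N$ is holomorphic on $\Db$ and $|\phi|=|R|$ on $\T$. Since $R(z)\ne0$, we obtain $P[|R|^2](z)\ge|\phi(z)|^2>|R(z)|^2$. By \eqref{eq:gz}, $g(z)>0$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:obstacle}
Let $R$ be stationary and unbranched, let $G$ be as in Lemma~\ref{lem:G}, and let $J=\U\cap G(\D)$. Then $\Omega_J=G(\D)$ and $\cL=Q_J(0)$. The function $Q_J$ is continuous and subharmonic on its domain, and harmonic in $\Omega_J$. Moreover, $R$ is a local minimum.
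\end{proposition}

\begin{proof}
Define $f=H\circ G^{-1}$ on $G(\D)$ and $f=Q$ elsewhere. By \eqref{eq:dg}, the values and the gradients of the two pieces agree on the analytic curve $G(\T)$. So $f$ is $C^1$, harmonic inside the curve and subharmonic outside it, away from $\U$. It is therefore subharmonic on $(\C\setminus\U)\cup J$. By Lemma~\ref{lem:gap}, $f<Q$ in $G(\D)$. Any competitor in the definition of $Q_J$ is at most $Q=f$ outside $G(\D)$, and hence at most $f$ inside, by the maximum principle. Thus $Q_J=f$, $\Omega_J=G(\D)$ and $Q_J(0)=H(0)=\cL$.

The polynomials $p$ and $z^Np-q$ have no zeros on $\Db$. By Lemma~\ref{lem:param}, the same is true for every $\tilde R\in\cR_S$ close to $R$. So $\tilde R/(\tilde R-1)=\tilde G^N$, where $\tilde G(0)=0$ and $\tilde G$ is holomorphic and uniformly close to $G$ on $\Db$. In particular $\tilde G$ omits $\U\setminus J$, so $Q_J\circ\tilde G$ is subharmonic. Hence
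\[
\|1-\tilde R\|^2=\int_\T Q\circ\tilde G\ \ge\ \int_\T Q_J\circ\tilde G\ \ge\ Q_J(0)=\|1-R\|^2.\qedhere
\]
\end{proof}

\section{From Necklaces to Local Minima}\label{sec:back}

It remains to show that every necklace occurs.

\begin{proposition}\label{prop:exist}
Let $J\subset\U$ with $|J|=S$. Then $\Omega_J$ is a bounded star-shaped domain containing $0$. If $G$ maps $\D$ conformally onto $\Omega_J$ with $G(0)=0$, then $R=G^N/(G^N-1)$ belongs to $\cR_S$ and is stationary and unbranched.
\end{proposition}

\begin{proof}[Sketch (full proof in Appendix~\ref{app:exist})]
The main difficulty is that the solution of an obstacle problem need not be simply connected. An interior version of Lemma~\ref{lem:stat}(iii) shows that $|\zeta|^{-N}(1-\sqrt{Q_J/Q})$ is non-increasing along rays in $\Omega_J$, which forces $\Omega_J$ to be star-shaped. The gradient of $Q_J$ then provides an analytic continuation of $R$ across $\T$. This continuation makes $R$ rational and yields \eqref{eq:walsh}.
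\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
A local minimum is stationary, and it is unbranched by Proposition~\ref{prop:branch}. By Lemma~\ref{lem:G} and Proposition~\ref{prop:obstacle}, it has the stated form, eigenvalues and recall. Conversely, by Propositions~\ref{prop:exist} and~\ref{prop:obstacle}, every $J$ of size $S$ gives local minima, and Lemma~\ref{lem:G} gives the stated properties of $\Omega_J$.

The ratio determines $G$, and hence $J$, up to a factor in $\U$. In the other direction, $\Omega_{\omega J}=\omega\Omega_J$ for $\omega\in\U$, and $\Omega_J$ determines $G$ up to a rotation of $\D$, that is, $R$ up to modulation. The number of necklaces follows from Burnside's lemma.
\end{proof}

\section{Comparing Local Minima}\label{sec:compare}

\subsection{The Worst Case}

\begin{proof}[Proof of Theorem~\ref{thm:e}]
Supermodularity is trivial if $I$ or $J$ is $\emptyset$ or $\U$. Otherwise let $D=\Omega_I\cap\Omega_J$. The only roots in $\overline D$ are those of $I\cap J$. So
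\[
f=Q_{I\cup J}+Q_{I\cap J}-Q_I-Q_J
\]
is continuous on $\overline D$ and subharmonic in $D$. A boundary point of $D$ lies on the boundary of one of the two domains, say $\Omega_I$. There $Q_{I\cap J}\le Q=Q_I$, and $Q_{I\cup J}\le Q_J$ by \eqref{eq:mono}, so $f\le0$. The maximum principle gives $f(0)\le0$, which is supermodularity.

Since $F(\emptyset)=0$, it follows that $F(J)\ge\sum_{j\in J}F(\{j\})=S\,F(\{1\})$. With one state there is only one necklace, so $F(\{1\})$ is the best recall of a one-state network. Optimizing over the weight first, we get
\begin{equation}\label{eq:one}
F(\{1\})=\max_{a\in\D}\,(1-|a|^2)|a|^{2K}=\frac1N\Big(1-\frac1N\Big)^{N-1}>\frac1{eN},
\end{equation}
with the maximum attained exactly at $|a|^2=1-1/N$. This proves the lower bound. Local minima have simple eigenvalues, so the upper bound is Theorem~2 of \citet{fob2025}.

Let $N=nS$, so that $n\ge2$. Let $R_1=\beta z^n/(z-a)$ be an optimal one-state ratio for the lag $n-1$, with conformal map $G_1$ normalized by $G_1(a)=1$. Then $R(z)=R_1(z^S)=\beta z^N/(z^S-a)$ lies in $\cR_S$. It is unbranched and satisfies \eqref{eq:walsh}, so it is a local minimum. Its conformal map can be chosen with $G(z)^S=G_1(z^S)$, so its necklace is the set of $S$-th roots of unity. Finally $\|1-R\|=\|1-R_1\|$, and \eqref{eq:one} with $n$ in place of $N$ gives the recall.
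\end{proof}

\paragraph{Remark.} The factor $e$ is also sharp when we compare with the global minimum rather than with the bound $S/N$. Indeed, a variant of the filter of \citet{fob2025} has recall $(1-o(1))S/N$ as $S\to\infty$ (Appendix~\ref{app:bench}). So the ratio of the best recall to the worst recall of a local minimum tends to $e$ when $N=nS$ and $n,S\to\infty$.

\subsection{The Best Case}

Let $\sigma(\zeta)=\omega\bar\zeta$ with $\omega\in\U$. This reflection preserves $Q$. Let $\Hp$ be an open half-plane bounded by its axis. The \emph{polarization} $J'$ of $J$ is obtained by moving each point of $J\setminus\overline\Hp$ to its mirror image, whenever that image is not already in $J$. Thus $|J'|=|J|$.

\begin{proposition}\label{prop:polar}
If $\Hp$ meets both $J\setminus\sigma J$ and $\sigma J\setminus J$, then $F(J')>F(J)$.
\end{proposition}

The proof is in Appendix~\ref{app:polar}.

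\begin{proof}[Proof of Theorem~\ref{thm:global}]
Identify $\U$ with $\mathbb{Z}/N\mathbb{Z}$. If $J$ is not an interval, it has two maximal runs, with last elements $i$ and $j$. Choose representatives with $i+1<j$ and $j+1<i+N$. Take $\sigma(k)=i+j+1-k$. The points $i$ and $i+1$ lie strictly on the same side $\Hp$ of its axis. Moreover $i\in J\setminus\sigma J$ because $\sigma(i)=j+1\notin J$, and $i+1=\sigma(j)\in\sigma J\setminus J$. By Proposition~\ref{prop:polar}, $J$ is not optimal.

A global minimum exists (fact (E) in Appendix~\ref{app:exist}), and all intervals form one necklace. Uniqueness now follows from Theorem~\ref{thm:class}. An interval is invariant under some reflection $\sigma$. If we choose $G'(0)$ on its axis, then $G(\bar z)=\sigma G(z)$ by uniqueness of the Riemann map. So $G^N$, and with it $R$, has real coefficients.
\end{proof}

\subsection{Connection with Initialization}

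State-space models are usually initialized with eigenvalues in a thin ring near $\T$ \citep{gu2022,orvieto2023}. On the shift-$K$ task, every local minimum has its eigenvalues in such a ring. Every local minimum also has the time resolution predicted by the uncertainty principle, if we measure the width of a filter by $\sum_k|c_k|^2/|c_K|^2$.

\begin{corollary}
At every local minimum, every eigenvalue $a$ of $A$ and the filter $c$ satisfy
\[
\exp\Big(-\frac{\log(8N)}{N}\Big)\le|a|\le\exp\Big(-\frac1{2N}\Big),\qquad
\frac NS\le\frac{\sum_k|c_k|^2}{|c_K|^2}<e\,\frac NS .
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:stat}(ii) the width equals $1/F$, so Theorem~\ref{thm:e} bounds it. Let $j=G(a)$, and let $G_j$ map $\D$ conformally onto $\Omega_{\{j\}}\subset\Omega_J$ with $G_j(0)=0$. Schwarz's lemma for $G^{-1}\circ G_j$ and \eqref{eq:one} give $|a|^2\le|G_j^{-1}(j)|^2=1-1/N$.

For the lower bound, let $r=1-1/N$, so that $r^N\ge1/4$. We have $H(0)\ge1-S/N\ge1/N$. On $|z|=r$, Lemma~\ref{lem:gap} and Harnack's inequality give $|1-G^N|^{-2}>H\ge1/(2N^2)$, hence $|G|^N\le2N$. So $|G(z)/z|^N\le8N$ for $|z|\le r$. Since $|G(a)|=1$, we get $|a|^N\ge1/(8N)$ if $|a|\le r$, and $|a|^N\ge1/4$ otherwise.
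\end{proof}

The phases decide which local minimum a network is. In the coordinate $\zeta=G(z)$, the optimal eigenvalues are exactly $e^{2\pi is/N}$ for $S$ consecutive integers $s$. This is an exact counterpart of the S4D-Lin rule, which places linearly spaced phases on an arc. Spreading the phases evenly around the whole circle, as in the proof of Theorem~\ref{thm:e}, also gives a local minimum, and asymptotically it is the worst one.

\section{Conclusion}

We have determined all local minima of the shift-$K$ loss. They are indexed by necklaces, the best one has consecutive beads, and none is worse than the best by more than a factor $e$. The scaling $S/K$ is therefore a property of every local minimum, and the choice among local minima affects only a constant.

Our results concern white noise and complex weights. By Theorem~\ref{thm:global} real networks have the same optimal loss, but they may have additional local minima. We have not studied correlated inputs or the dynamics of gradient descent. It would be interesting to know which necklace gradient descent selects from a given initialization, and whether the evenly spaced necklace is exactly the worst one whenever $S$ divides $N$.

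\appendix

\section{Networks and Filters (Lemma~\ref{lem:param})}\label{app:param}

We use the following standard facts of realization theory. A ratio is irreducible if and only if its networks are controllable and observable, and if and only if the Hankel matrix $M_0=(c_{i+j})_{0\le i,j<S}$ is invertible.

\paragraph{Local minima are irreducible.} Suppose that a local minimum $(A,b,v)$ is not controllable. Then $y^\top A=\lambda y^\top$ and $y^\top b=0$ for some $\lambda$ and some $y\ne0$. For small $w\in\C^S$ and $\eps\in\C$, the network $(A+wy^\top,b,v+\eps y)$ has the same filter, so it is also a local minimum. If $\lambda'=\lambda+y^\top w\neq\lambda$, the matrix $A+wy^\top$ has an eigenvector $x$ for $\lambda'$ with $y^\top x\ne0$. Choose $\eps$ so that $(v+\eps y)^\top x\ne0$. Moving $b$ along $x$ adds a multiple of $(\lambda'^k)_k$ to the filter, so the error $(c_k-1_{k=K})_k$ is orthogonal to this sequence. This holds for an open set of $\lambda'$, so the error is zero. That is impossible, since $R(0)=0$.

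The unobservable case follows by transposition. For a diagonal network with distinct eigenvalues, reducibility means that some $b_s$ is zero. Then $a_s$ can be moved freely, and the same argument applies.

\paragraph{Nearby filters have nearby parameters.} Let $(A,b,v)$ have an irreducible ratio, and let $W=(b,Ab,\dots,A^{S-1}b)$. A nearby filter $\tilde c$ has an invertible $\tilde M_0$, so it has a realization with controllability matrix $W$. With $\tilde M_1=(\tilde c_{i+j+1})$, this realization is
\[
\tilde A=W\tilde M_0^{-1}\tilde M_1W^{-1},\qquad\tilde b=b,\qquad\tilde v^\top=(\tilde c_0,\dots,\tilde c_{S-1})W^{-1}.
\]
It depends continuously on $\tilde c$. So do $p$ and $q$, and so do the poles and residues of $p/q$ when the poles are simple. Hence a local minimum in the parameters is a local minimum on $\cR_S$. The converse holds because the ratio depends continuously on the parameters. \qed

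\section{Moving a Branch Point (Proposition~\ref{prop:branch})}\label{app:branch}

Let $R$ be stationary and not unbranched. We construct elements of $\cR_S$ that are arbitrarily close to $R$ and have smaller loss. There is a point $\nu\in\D$, at which $R$ has local degree $d$, such that one of the following holds:
\[
\text{(a) }\ \nu\ne0,\ d\ge2;\qquad\text{(b) }\ \nu=0,\ d>N;\qquad\text{(c) }\ \nu=0,\ 1\le d<N .
\]
Choose a holomorphic coordinate $t$, $|t|<4\eta$, on a small neighborhood of $\nu$, with $t(\nu)=0$ and $R=M(t^d)$. Here $M(s)=R(\nu)+s$, or $M(s)=1/s$ if $\nu$ is a pole. In case (a) the neighborhood avoids the origin. Put $\kappa=1/d$ in cases (a) and (b), and $\kappa=-1/d$ in case (c). Expand the function $V$ of Lemma~\ref{lem:stat} as $V=\sum_kV_kt^k$.

\paragraph{Step 1: there is an index $k$ with $V_k\ne0$ and $k\kappa\notin\{0,1,2,\dots\}$.} The function $V$ is not constant, because $V'=X^*X'$. This settles case (c).

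In cases (a) and (b), suppose that no such index exists. Then the local map $\tau:t\mapsto e^{2\pi i/d}t$ preserves $X$ and $V$. It also preserves $X^*=dV/dX$, and hence every function in the field $\C(X,X^*)$. By L\"uroth's theorem, this field is generated by a single rational function $\psi$.

The function $XX^*=X^*-X^*R$ has no pole in $\Db\setminus\{0\}$, and by symmetry none in $\C\setminus\{0\}$. It is not constant, since it equals $2\Re V$ on $\T$. By symmetry again, its poles are exactly $0$ and $\infty$. So $\{0,\infty\}$ is a union of fibers of $\psi$. Since $X(0)=1$, we have $X^*(0)=\infty$ and $X^*(\infty)=1$, so $\psi(0)\ne\psi(\infty)$. Thus $\{0\}$ and $\{\infty\}$ are both fibers, and $\psi$ is a M\"obius transform of a monomial $z^n$ with $n\ge1$.

It follows that $\tau(z)^n=z^n$, so $\tau$ is a rotation about $z=0$, of order $d\ge2$. In case (a) it fixes $\nu\ne0$, which is impossible. In case (b) it permutes the poles of $R$ in $\D\setminus\{0\}$. There are between $1$ and $S$ such poles and $S<d$, so this is impossible too.

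From now on $k$ is the smallest index with this property.

\paragraph{Step 2: the deformation.} For small $\eps\in\C$ and $|t|>|\eps|$, let $\gamma_\eps(t)=t(1-\eps/t)^\kappa$. Then $\gamma_\eps^d$ is rational. It equals $t^{d-1}(t-\eps)$ in cases (a) and (b), and $t^{d+1}/(t-\eps)$ in case (c).

Using a fixed cutoff function, define a smooth map $\Gamma_\eps$ outside $\{|t|\le\eta\}$ that equals $\gamma_\eps$ on $\{\eta<|t|<2\eta\}$, equals the identity outside $\{|t|<3\eta\}$, and is $O(|\eps|)$-close to the identity in $C^1$. Put $\tilde R_\eps=R\circ\Gamma_\eps$ outside $\{|t|\le\eta\}$ and $\tilde R_\eps=M(\gamma_\eps^d)$ on $\{|t|<2\eta\}$. The two definitions agree where both apply.

The Beltrami coefficient of $\Gamma_\eps$ is $O(|\eps|)$ and is supported in $\{2\eta\le|t|\le3\eta\}$. Extend it by zero. Let $z_\eps$ be the quasiconformal homeomorphism of $\Db$ with this coefficient that fixes $0$ and $1$ \citep[Chapter~V]{ahlfors1966}. It is conformal off that annulus, extends across $\T$ by reflection, and tends uniformly to the identity as $\eps\to0$. So $R_\eps=\tilde R_\eps\circ z_\eps^{-1}$ is meromorphic on $\Db$ and tends to $R$ uniformly on $\T$.

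The function $z^{-N}R_\eps$ has $S$ poles in $\D$, counted with multiplicity:
\begin{itemize}
\item in case (a), the order of vanishing at $0$ and the number of poles are unchanged;
\item in case (b), the order at $0$ drops to $d-1\ge N$;
\item in case (c), the order at $0$ rises to $d+1\le N$, and one new pole appears.
\end{itemize}
Let $\hat R_\eps\in\cR_S$ be $z^N$ times the sum of the principal parts of $z^{-N}R_\eps$. This is the orthogonal projection of $R_\eps$ onto the closed span of $\{z^l:l\le K\}$. That projection fixes $1$ and $R$. Hence $\hat R_\eps\to R$ and $\|1-\hat R_\eps\|\le\|1-R_\eps\|$.

\paragraph{Step 3: the change in the loss.} On $\T$ we have $|1-R_\eps|^2=2\Re V\circ z_\eps^{-1}$. Therefore
\[
\|1-R_\eps\|^2=2\Re\,\frac1{2\pi i}\oint_\T (V\circ\Gamma_\eps)\,\frac{dz_\eps}{z_\eps}.
\]
Let $\iota=0$ in case (a), and $\iota=1$ otherwise. On $\{|t|<2\eta\}$ write $dz_\eps/z_\eps=t^{-\iota}\omega_\eps(t)\,dt$. The functions $\omega_\eps$ are holomorphic and converge locally uniformly to $\omega_0$, with $\omega_0(0)\ne0$. If $\iota=1$, then $\omega_\eps(0)=1$.

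Outside $\{|t|\le\eta\}$, the function $V\circ\Gamma_\eps$ is holomorphic in the variable $z_\eps$. We move the contour to $|t|=3\eta/2$, which crosses the origin in case (a), and then shrink it to $|t|=2|\eps|$. Since $2\Re V=\cL$ at $z=0$, this gives
\[
\|1-R_\eps\|^2=(1-\iota)\cL+2\Re\,\frac1{2\pi i}\oint_{|t|=2|\eps|}\ \sum_lV_l\,\gamma_\eps(t)^l\,t^{-\iota}\omega_\eps(t)\,dt .
\]
The term $l=0$ contributes $\iota\cL$. A nonzero term with $0<l<k$ occurs only in cases (a) and (b), with $d\mid l$. Then $\gamma_\eps^l$ is a polynomial that vanishes at $t=0$, so the term contributes nothing.

Put $m=k+1-\iota\ge1$. On the contour $|\gamma_\eps|\le4|\eps|$, so the terms with $l>k$ contribute $O(|\eps|^{m+1})$. In the term $l=k$, replacing $\omega_\eps(t)$ by $\omega_0(0)$ costs $o(|\eps|^m)$. The binomial series then gives
\[
\|1-R_\eps\|^2=\cL+2\Re\Big[V_k\,\omega_0(0)\binom{k\kappa}{m}(-\eps)^m\Big]+o(|\eps|^m).
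\]
The binomial coefficient is nonzero because $k\kappa$ is not a nonnegative integer. Along a suitable ray $\eps\to0$, we thus have $\|1-\hat R_\eps\|^2<\cL$. By Lemma~\ref{lem:param}, $R$ is not the ratio of a local minimum. \qed

\section{Every Necklace Occurs (Proposition~\ref{prop:exist})}\label{app:exist}

We use two classical facts.
\begin{itemize}
\item[(E)] Best $H^2$ rational approximants of any given degree exist \citep[see][Section~2]{by2009}. So $\cL$ attains its minimum for every $S$.
\item[(O)] If a smooth function on a planar domain has a subharmonic minorant, then the supremum of its subharmonic minorants is subharmonic and $C^1$, and it is harmonic wherever it lies strictly below the function \citep{caffarelli1998}.
\end{itemize}
Fact (O) applies to $Q_J$. Indeed, on a small disk around $j\in J$, all competitors are bounded by the maximum $m$ of $Q$ on the boundary circle. So $Q$ can be truncated smoothly above the level $m+1$ in that disk, without changing $Q_J$ or $\Omega_J$.

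\paragraph{Step 1: localization.} By (E), local minima exist with $1$ state and with $N-1$ states. For each of these two sizes there is only one necklace. Section~\ref{sec:forward} therefore shows that $\Omega_{\{j\}}$ contains $0$ and $j$, and that $\Omega_{\U\setminus\{k\}}$ is bounded and its closure avoids $k$.

By \eqref{eq:mono}, the open set $\Omega=\Omega_J$ is bounded, contains $0$ and $J$, and its closure avoids $\U\setminus J$. On the boundary of $\Omega$ we have $Q_J=Q$. We also have $\partial Q_J=\partial Q$ there, because the $C^1$ function $Q-Q_J\ge0$ is minimal at these points. By the minimum principle, $Q_J>0$ on $\overline\Omega$.

\paragraph{Step 2: $\Omega$ is star-shaped.} Let $\xi(\zeta)=1/(1-\zeta^N)$ and $\cD=\frac\zeta N\partial$. Then $Q=|\xi|^2$ and $\cD Q=(\xi-1)Q$. The function
\[
Y=-(1-\zeta^N)\,\cD Q_J
\]
is holomorphic in $\Omega$ and continuous on $\overline\Omega$. On the boundary it equals $\bar\xi(1-\xi)$, so the harmonic function $Q_J+Y$ equals $\bar\xi$ there. Thus $|Q_J+Y|^2-Q_J$ is subharmonic in $\Omega$ and vanishes on the boundary, which gives
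\begin{equation}\label{eq:var}
|Q_J+Y|^2\le Q_J\quad\text{in }\Omega .
\end{equation}

Let $\lambda=|1-\zeta^N|\sqrt{Q_J}$. This function is continuous on $\overline\Omega$, less than $1$ in $\Omega$, and equal to $1$ on the boundary. In $\Omega\setminus J$,
\[
2\cD\log\lambda=\frac{\cD Q_J}{Q_J}-(\xi-1)=1-\xi\,\frac{Q_J+Y}{Q_J}.
\]
By \eqref{eq:var}, the real part of this expression is at least $1-1/\lambda$. On real functions, $2\Re\cD=\frac rN\partial_r$ with $r=|\zeta|$. So $\frac rN\partial_r\lambda\ge\lambda-1$, that is,
\[
\partial_r\big(r^{-N}(1-\lambda)\big)\le0 .
\]
By continuity, $r^{-N}(1-\lambda)$ is non-increasing in $r$ on every radial segment of $\Omega\setminus\{0\}$, including those through $J$. If we move from a point of $\Omega$ toward the origin, this quantity starts positive and does not decrease. So we never meet the boundary, and $\Omega$ is star-shaped.

\paragraph{Step 3: the ratio.} Let $G$ be a Riemann map onto $\Omega$ with $G(0)=0$. Put $X=\xi\circ G$, $R=1-X$ and
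\[
Z=\frac{Y}{1-\xi}\circ G=\frac{(1-\zeta^N)^2\,\partial Q_J}{N\zeta^{K}}\circ G .
\]
The function $R$ is unbranched, and its poles are the $S$ points of $G^{-1}(J)$. The function $Z$ vanishes at least to second order at these points. Its only possible pole is at $0$, with order at most $K$.

As $|z|\to1$, the point $G(z)$ approaches the boundary of $\Omega$, so $Z-\bar X\to0$. The imaginary parts of $X+Z$ and $i(X-Z)$ therefore tend to zero. By Schwarz reflection, both functions extend to rational functions that are finite and real on $\T$. So $X$ is rational, has no pole on $\T$, and $X^*=Z$.

Consequently $R$ has no pole in $1\le|z|<\infty$, and $R=O(z^K)$ at infinity. Since $R$ vanishes to order $N$ at $0$, it is an irreducible element of $\cR_S$. The double zeros of $Z$ give \eqref{eq:walsh}. \qed

\section{Polarization (Proposition~\ref{prop:polar})}\label{app:polar}

Let $\ell$ be the axis of $\sigma$, and let $D=\Omega_J\cap\Omega_{\sigma J}$. The domain $D$ is star-shaped and symmetric, and $D\cap\ell=\Omega_J\cap\ell=\Omega_{\sigma J}\cap\ell$. Consider
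\begin{align*}
f_1&=Q_{J'}-Q_J&&\text{on }\Omega_J\cap\Hp,\\
f_2&=Q_{J'}-Q_{\sigma J}&&\text{on }\Omega_{\sigma J}\cap\Hp,\\
f_3&=Q_{J'}+Q_{\sigma J'}-Q_J-Q_{\sigma J}&&\text{on }D.
\end{align*}
We have $(J\cup\sigma J)\cap\overline\Hp\subset J'$ and $J\cap\sigma J\subset J'\cap\sigma J'$. So each $f_i$ is subharmonic on its domain and continuous on the closure. The function $f_3$ is symmetric, and $f_3=2f_1=2f_2$ on $D\cap\ell$.

\paragraph{The inequality.} Let $m=\max(0,\sup_{D\cap\ell}f_1)$. We have $f_1\le0$ on the boundary of $\Omega_J$, and $f_2\le0$ on the boundary of $\Omega_{\sigma J}$. By the maximum principle, $f_1\le m$ and $f_2\le m$ on the closures of their domains.

Take a boundary point of $D$ in $\overline\Hp$. If it lies on the boundary of $\Omega_{\sigma J}$, then $Q_{\sigma J'}\le Q=Q_{\sigma J}$ there, so $f_3\le f_1\le m$. If it lies on the boundary of $\Omega_J$, then $f_3\le f_2\le m$ in the same way. By symmetry and the maximum principle, $f_3\le m$ on $D$. On $\ell$ this gives $f_1\le m/2$, so $m=0$. Hence all three functions are nonpositive, and
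\[
2\big(F(J)-F(J')\big)=f_3(0)\le0 .
\]

\paragraph{Strictness.} Suppose that $f_3(0)=0$. Then $f_3$ vanishes on $\overline D$. Take $i\in(J\setminus\sigma J)\cap\Hp$. The segment from $0$ to $i$ lies in $\Omega_J$, and it leaves $D$ at a point $\zeta\in\Hp$ on the boundary of $\Omega_{\sigma J}$. There $0=f_3(\zeta)\le f_1(\zeta)\le0$. By the strong maximum principle, $f_1$ vanishes on the connected set $\Omega_J\cap\Hp$. So the harmonic functions $Q_J$ and $Q_{J'}$ agree on the connected set $\Omega_J\cap\Omega_{J'}$.

Now take $j\in(\sigma J\setminus J)\cap\Hp$, so that $j\in J'\setminus J$. The segment from $0$ to $j$ lies in $\Omega_{J'}$. At the first point where it meets the boundary of $\Omega_J$, we get $Q_{J'}=Q_J=Q$. This contradicts the definition of $\Omega_{J'}$. \qed

\section{A Benchmark for the Global Minimum}\label{app:bench}

Fix $\alpha,\eps>0$ and let $L=\lceil(1+\eps)N\rceil$. Consider the $S$-state filter
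\[
c_{K+l}=e^{-\alpha l/L}\Delta(l),\qquad\Delta(l)=\sum_{s=1}^Se^{2\pi isl/L},\qquad l\ge-K .
\]
Up to scaling and modulation, the choice $L=2K$ would give the filter of \citet{fob2025}.

The sum of $|\Delta(l)|^2$ over one period is $LS$. Moreover $|\Delta(l)|\le1/(2\delta)$ when $l/L$ is at distance at least $\delta$ from $\mathbb{Z}$. So, as $S\to\infty$, the weights $|\Delta(l)|^2/(LS)$ concentrate where $l/L$ is near an integer. Since $l/L>-1/(1+\eps)$, only nonnegative integers contribute, and
\[
\sum_k|c_k|^2\le(1+o(1))\,\frac{LS}{1-e^{-2\alpha}} .
\]
We have $c_K=S$. The best scalar multiple of $c$ therefore has recall
\[
\frac{|c_K|^2}{\sum_k|c_k|^2}\ge(1-o(1))(1-e^{-2\alpha})\frac SL .
\]
Letting $\alpha\to\infty$ and $\eps\to0$ shows that the optimal recall is $(1-o(1))S/N$ as $S\to\infty$, uniformly in $K\ge S$.

\end{document}
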